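# EFFICIENT BANDWIDTH SELECTION FOR DENSITIES OF UNEVEN SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Estimation of the bandwidth that minimizes the mean integrated squared error of a univariate kernel density estimator is studied. Earlier theorems on root $n$ efficient selectors require at least $4.25$ derivatives, in the Hölder or the mean square sense. Here a selector is introduced whose cut-off frequency varies with location. The kernel is smooth and rapidly decreasing (Gaussian or biweight, for example), and the density has a square integrable second derivative. The selector is shown to be root $n$ asymptotically normal, with the smallest possible variance, under a summability condition that discounts roughness confined to small sets or to regions of low density. The condition holds for Besov smoothness $s>4+1/(2p)$ in $L^p$, $1\le p\le2$. It also holds for an otherwise smooth density that behaves, with its derivatives, like $x^a$ at an unknown endpoint, provided $a>7/3$. Such a density may have fewer than three derivatives. The value $7/3$ is exact: for $3/2<a\le7/3$ the local asymptotic minimax error is of larger order than $n^{-1/2}$. The same selector attains that error, including its constant.

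*Key words and phrases.* Kernel density estimation, bandwidth selection, information bound, spatial adaptation, Besov space.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations with density $f$, let $w$ be a symmetric probability density, and let

$$\hat f_\beta(x)=(n\beta)^{-1}\sum_{j=1}^n w\{(x-X_j)/\beta\}.$$

The bandwidth $\beta_{0n}$ that minimizes the mean integrated squared error (MISE) of $\hat f_\beta$ depends on $f$. This paper concerns the densities at which it can be estimated efficiently.

Chiu (1991) stabilized cross-validation by discarding the sample characteristic function beyond a cut-off frequency. His Theorem 4 assumes, among other things, that the characteristic function $\phi$ of $f$ has no zeros and that, for large $|\lambda|$,

$$M_2|\lambda|^{-K_2}\le|\phi(\lambda)|^2\le M_1|\lambda|^{-K_1},\qquad 10<K_1\le K_2<2K_1-10.$$

It states that $n^{1/2}$ times the relative error of the selector is asymptotically normal with mean $0$ and variance

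$$\sigma^2=\frac4{25}\left[G_0^{-2}\int (f^{(4)})^2f-1\right],\qquad G_0=\int(f'')^2. \tag{1.1}$$

The rate is the best possible [Hall and Marron (1991)], and so is the constant [Fan and Marron (1992)]. Other efficient selectors are due to Hall, Sheather, Jones and Marron (1991) and Kim, Park and Marron (1994). Better rules for the cut-off were developed by Chiu (1992), Wu (1995) and Wu and Tsai (2004).

To the best of our knowledge, all efficiency theorems for this problem require at least $17/4$ derivatives in the Hölder or $L^2$ sense. The number comes from Bickel and Ritov (1988). They showed that $G_0$ can be estimated efficiently over Hölder classes of higher order, and not at the root $n$ rate over classes of lower order; see also Efromovich and Low (1996). But (1.1) is finite for many densities that are far less smooth. One is the $\chi^2$ density with 8 degrees of freedom, which appears in Chiu's simulations. For nonsmooth densities, van Es (1992) found the rates of cross-validation, and Cheng (1997) corrected estimates of derivative functionals at a known boundary.

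We show that a single selector is efficient well below $17/4$ derivatives. It is told neither the smoothness nor the support of $f$. Throughout, $G_0$ is finite and $w$ satisfies a smoothness and decay condition met by the Gaussian and biweight kernels.

Section 2 gives an equation for $\beta_{0n}$, and Section 3 introduces a measure of roughness weighted by the local probability. The selector is defined in Section 4. Theorem 2, the main result, gives the limit law with variance (1.1) under a summability condition on this roughness. The condition is implied by Chiu's assumptions on $f$, by more than $17/4$ derivatives in $L^2$, and by more than $9/2$ derivatives in $L^1$.

Section 5 treats densities that are smooth except for finitely many power singularities. At a zero of $f$, any exponent $a>7/3$ is allowed, so the $L^2$ smoothness may be arbitrarily close to $17/6$. At an endpoint with $3/2<a<7/3$, the relative error is of order $n^{-(3a-2)/10}$. Section 6 shows that these rates and their constants are locally asymptotically minimax. The $\chi^2$ family is discussed in Section 7. The assumptions and proofs are collected in Section 8.

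**2. The optimal bandwidth.** Write $g_t(x)=t^{-1}g(x/t)$, $R=\int w^2$ and $\mu=\int x^2w(x)\,dx$, and let $W$ be the characteristic function of $w$. Derivatives are taken in the sense of distributions, and $H^s$ is the $L^2$ Sobolev space of order $s$. We have

$$\mathrm{MISE}_n(\beta)=R/(n\beta)+\|f-w_\beta*f\|_2^2-n^{-1}\|w_\beta*f\|_2^2, \tag{2.1}$$

and $\beta_{0n}$ denotes any minimizer. The functions

$$w^\flat(x)=\frac2\mu\int_{|x|}^\infty(y-|x|)w(y)\,dy,\qquad w^\sharp(x)=\frac1\mu\int_{|x|}^\infty yw(y)\,dy$$

are symmetric densities, with characteristic functions $2\{1-W(\lambda)\}/(\mu\lambda^2)$ and $-W'(\lambda)/(\mu\lambda)$. The second is the zero bias transform of Goldstein and Reinert (1997).

Put $k=w^\flat*w^\sharp$ and let $v$ be its characteristic function. Then $\mu^2\lambda^4v(\lambda)$ is the weight function $V$ of Chiu (1991). By Parseval's formula, the middle term of (2.1) has derivative $\mu^2\beta^3G(\beta)$, where

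$$G(\beta)=\int f''\,(k_\beta*f'')=\int\ell_\beta f,\qquad \ell_\beta=(k_\beta)^{(4)}*f. \tag{2.2}$$

Lemma 1 shows that, for $f\in H^2$, we have $n^{1/5}\beta_{0n}\to\theta_0=\{R/(\mu^2G_0)\}^{1/5}$ and

$$n\mu^2\beta_{0n}^5G(\beta_{0n})=R+O(n^{-3/5}). \tag{2.3}$$

It therefore suffices to estimate $G(\beta)$ for $\beta$ of order $n^{-1/5}$.

**3. The source of bias.** We begin with a heuristic calculation, which is not used in the proofs. Suppose $G(\beta)$ is estimated from the frequencies below $\Lambda\ll n^{1/5}$. The quadratic part of the error has standard deviation of order $\Lambda^{9/2}/n$. For a $\chi^2$ density with $d$ degrees of freedom, the bias is of order $\Lambda^{5-d}$. Both are $o(n^{-1/2})$ only if $d>19/2$.

However, the bias comes from a small neighborhood of the origin, while the noise comes from the whole line. Moreover, the noise is unusually small near the origin, because $f$ is small there. High frequencies should thus be restored only where the data show that they matter, with a threshold that depends on the local probability.

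To measure local roughness, let $\kappa(u)=(1+|u|)^{-10}$. For a signed measure $Q$ with distribution function $F_Q$, define

$$\Omega_Q(x,t)=t^{-1}\inf_{p}\sup_u\kappa(u)|F_Q(x+tu)-p(u)|,\qquad m_Q(x,t)=(\kappa_t*|Q|)(x), \tag{3.1}$$

where $p$ ranges over the polynomials of degree at most 5. Let $P$ and $P_n$ be the true and the empirical distributions. We write $\Omega,m$ when $Q=P$, and $\hat\Omega,\hat m$ when $Q=P_n$. Thus $\hat\Omega$ is a local Kolmogorov–Smirnov statistic for the fit of a polynomial, and $m$ is a local average of $f$.

The total roughness at scale $t$ is

$$\Gamma(t)=t^{-8}\int\Omega(x,t)\min\{\Omega(x,t),\,t^4m(x,t)^{1/2}\}\,dx. \tag{3.2}$$

Our condition on $f$ is

$$\sum_{j\ge1}j\,2^{j/2}\,\Gamma(2^{-j})<\infty. \tag{3.3}$$

It holds if $\Gamma(t)=O(t^{1/2+\varepsilon})$ as $t\to0$ for some $\varepsilon>0$.

**4. The localized bandwidth selector.** Fix an even $C^\infty$ function $\rho$ with $0\le\rho\le1$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $K$ have Fourier transform $\rho$, and put $L=(\log n)^2$. Let $T$ and $t_0$ be the largest powers of 2 not exceeding $(L/n)^{1/9}$ and $n^{-1/5}$, respectively. We take $n$ so large that $t_0<T<1$, and put $\mathcal T=\{t_0,2t_0,4t_0,\dots,T/2\}$.

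With $\delta$ the unit mass at 0, let $D_{t_0}=\delta-K_{2t_0}$, and let $D_t=K_t-K_{2t}$ for the other $t\in\mathcal T$. Then $\delta=K_T+\sum_{\mathcal T}D_t$. For a finite signed measure $Q$, define

$$A_t[Q]=t^{-1}(F_Q-K_{4t}*F_Q),\qquad B_{t,\beta}[Q]=-t^5(k_\beta*D_t)^{(6)}*F_Q.$$

The Fourier transforms of $K_{4t}$ and $D_t$ have product zero, so integration by parts gives

$$t^{-4}\int A_t[Q]\,B_{t,\beta}[Q']\,dx=\iint(k_\beta*D_t)^{(4)}(x-y)\,dQ(x)\,dQ'(y). \tag{4.1}$$

Consequently, with $G_T(\beta)=\int(K_T*\ell_\beta)f$,

$$G(\beta)=G_T(\beta)+\sum_{t\in\mathcal T}t^{-4}\int A_t[P]\,B_{t,\beta}[P]\,dx. \tag{4.2}$$

The first term has the unbiased estimate

$$\begin{aligned}\hat G_T(\beta)&=\frac1{n(n-1)}\sum_{i\ne j}(k_\beta*K_T)^{(4)}(X_i-X_j)\\&=\frac n{\pi(n-1)}\int_0^\infty\lambda^4v(\beta\lambda)\rho(T\lambda)\{|\tilde\phi(\lambda)|^2-n^{-1}\}\,d\lambda,\end{aligned}$$

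where $\tilde\phi$ is the sample characteristic function. The other terms are estimated only on the sets where the polynomial fit is rejected:

$$S_t=\{x:\hat\Omega(x,t)>\hat\tau(x,t)\},\qquad \hat\tau=\max\left\{\left(\frac{L\hat m}{nt}\right)^{1/2},\ \frac L{nt}\right\}.$$

This gives

$$\hat G(\beta)=\hat G_T(\beta)+\sum_{t\in\mathcal T}t^{-4}\int_{S_t}A_t[P_n]\,B_{t,\beta}[P_n]\,dx. \tag{4.3}$$

Let $\tilde\beta=[R/\{n\mu^2\hat G_T(0)\}]^{1/5}$. The *localized selector* $\hat\beta$ is the smallest root in $[\tilde\beta/2,2\tilde\beta]$ of

$$n\mu^2\beta^5\hat G(\beta)=R. \tag{4.4}$$

If $\hat G_T(0)\le0$ or there is no root, put $\hat\beta=n^{-1/5}$.

In the theorems, Assumption 1 is the condition on the kernel and Assumption 2 is $f\in H^2$; see Section 8.

THEOREM 1. *Under Assumptions 1 and 2, $\hat\beta/\beta_{0n}\to1$ in probability.*

THEOREM 2. *Suppose Assumptions 1 and 2 and condition (3.3) hold. Then, on the open set $\{f>0\}$, $f^{(4)}$ is a function with $\int(f^{(4)})^2f<\infty$ and $\int f^{(4)}f=G_0$. Moreover,*

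$$\frac{\hat\beta}{\beta_{0n}}-1=-\frac2{5G_0\,n}\sum_{i=1}^n\{f^{(4)}(X_i)-G_0\}+o_p(n^{-1/2}).$$

*Hence $n^{1/2}(\hat\beta/\beta_{0n}-1)\to N(0,\sigma^2)$ in distribution, with $\sigma^2$ as in (1.1).*

Let $\omega_5(f,t)_p$ denote the fifth order modulus of smoothness in $L^p$.

COROLLARY 1. *Suppose Assumptions 1 and 2 hold, and $\omega_5(f,t)_p=O(t^s)$ for some $1\le p\le2$ and $s>4+1/(2p)$. Then (3.3) and the conclusion of Theorem 2 hold.*

REMARK 1. The case $p=2$ covers every density with $|\phi(\lambda)|^2=O(|\lambda|^{-K_1})$ for some $K_1>19/2$, and so every density in Chiu's Theorem 4. On the other hand, Assumption 1 asks more of the kernel than Chiu did, chiefly in the tails.

REMARK 2. The closest idea known to us is due to Cai and Low (2005). In the Gaussian sequence model, they estimated $\sum\theta_i^2$ by a quadratic rule at low frequencies and by thresholding at high frequencies. They obtained efficiency over Besov balls with $p<2$ and smoothness above $1/(2p)$. Formula (4.3) follows this plan, and Corollary 1 is a counterpart of their theorem. The noise level in their model is constant, so the factor $m^{1/2}$ in (3.2), which produces the exponent $7/3$ below, has no counterpart there.

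REMARK 3. Thresholds that depend on the local density were used for estimating $f$ by Juditsky and Lambert-Lacroix (2004) and Patschkowski and Rohde (2016). For multiscale tests about a density, see Dümbgen and Walther (2008). The function $K$ is a flat-top kernel [Politis and Romano (1999)], (4.2) is a Littlewood–Paley decomposition, and (4.4) is a solve-the-equation rule in the manner of Sheather and Jones (1991). Consistency for all $f\in H^2$ is also known for simpler selectors [Kabgani and Lotfian (2026)].

**5. Densities with power singularities.** Assumption 3 describes a density that is smooth except at points $z_1,\dots,z_q$. Near $z_j$, it differs from a polynomial $p_j$ by $O(|x-z_j|^{a_j})$, with corresponding bounds on the derivatives.

COROLLARY 2. *Suppose Assumptions 1 and 3 hold, with $a_j>7/3$ whenever $p_j=0$ and $a_j>7/2$ otherwise. Then (3.3) and the conclusion of Theorem 2 hold.*

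Assumption 4 describes the case in which every $p_j$ is zero and the worst singularity is an endpoint at which $f$ has exact order $a\in(3/2,7/3]$. Put

$$s_n^2=\operatorname{var}\ell_{\beta_{0n}}(X_1),\qquad \sigma_n=2s_n/(5G_0).$$

THEOREM 3. *Under Assumptions 1 and 4, $n^{1/2}\sigma_n^{-1}(\hat\beta/\beta_{0n}-1)\to N(0,1)$ in distribution. If $a<7/3$, then $n^{-1/2}\sigma_n$ is of exact order $n^{-(3a-2)/10}$. If $a=7/3$, then $\sigma_n\to\infty$ and $\sigma_n^2=O(\log n)$.*

**6. Information bounds.** Let $\xi_n$ be functions such that $\xi_n(X_1)$ has mean 0 and variance 1, and $\sup|\xi_n|=o(n^{1/2})$. Consider the densities $f_{n,u}=f(1+un^{-1/2}\xi_n)$. Denote their optimal bandwidths by $\beta_{0n}(u)$ and the corresponding expectations by $E_u$.

Fix a loss $l$ that is bounded, continuous, even and nondecreasing on $[0,\infty)$. For a sequence of selectors $\check\beta$ and norming constants $r_n$, the local risk is

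$$\mathcal R(\check\beta;\xi_n,r_n)=\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|u|\le c}E_u\,l\left[\frac{n^{1/2}}{r_n}\left\{\frac{\check\beta}{\beta_{0n}(u)}-1\right\}\right].$$

Let $\Xi$ be the set of functions $\xi=\zeta-\int\zeta f$ of variance 1, where $\zeta\in H^2$ has compact support in $\{f>0\}$. Let $Z$ be standard normal.

THEOREM 4. *Suppose Assumptions 1 and 2 hold, and let $\check\beta$ be any sequence of selectors.*

(i) *Under (3.3), $\sup_{\xi\in\Xi}\mathcal R(\check\beta;\xi,1)\ge El(\sigma Z)$, with equality for $\hat\beta$.*

(ii) *If the restriction of $f^{(4)}$ to $\{f>0\}$ is not a function with $\int(f^{(4)})^2f<\infty$, then $\sup_{\xi\in\Xi}\mathcal R(\check\beta;\xi,1)=\sup l$.*

(iii) *Under Assumption 4, let $\xi_n=\{\ell_{\beta_{0n}}-G(\beta_{0n})\}/s_n$. Then $\mathcal R(\check\beta;\xi_n,\sigma_n)\ge El(Z)$, with equality for $\hat\beta$.*

REMARK 4. The inequality in (i) is the bound of Fan and Marron (1992), extended to the present class by the usual method of one-dimensional submodels. In cases (ii) and (iii), no selector attains the root $n$ rate locally uniformly.

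REMARK 5. Both exponents in Corollary 2 are exact. For $7/3$, this follows from (iii). For $7/2$, suppose that $f(z)>0$ and that, near $z$, $f$ is a smooth function plus a nonzero multiple of $(x-z)_+^a$, with $3/2<a\le7/2$. Then (ii) applies.

The power $2^{j/2}$ in (3.3) cannot be lowered either. Under Assumption 4 with $a=7/3$, the proof of Corollary 2 gives $\Gamma(t)=O(t^{1/2})$, and yet $\sigma_n\to\infty$.

**7. An example.** The $\chi^2$ density with $d$ degrees of freedom has $a=d/2-1$. It belongs to $H^s$ exactly when $s<(d-1)/2$, so $G_0<\infty$ exactly when $d>5$. The localized selector is locally asymptotically minimax for every real $d>5$, with the rates in Table 1.

TABLE 1. *Relative error for $\chi^2$ densities*

| Degrees of freedom | Order of relative error | Comment |
|---|---|---|
| $d>10$ | $n^{-1/2}$ | covered by Chiu (1991) |
| $19/2<d\le10$ | $n^{-1/2}$ | more than $17/4$ derivatives in $L^2$ |
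| $20/3<d\le19/2$ | $n^{-1/2}$ | Corollary 2 |
| $d=20/3$ | above $n^{-1/2}$, at most $(n^{-1}\log n)^{1/2}$ | Theorem 3 |
| $5<d<20/3$ | $n^{-(3d-10)/20}$ | Theorem 3 |

For $d=8$, direct integration gives $\sigma^2=(4/25)(2^{18}/3^9-1)\approx1.97$. For $d=6$, $f^{(4)}$ is bounded on $(0,\infty)$, so (1.1), evaluated there, is finite. Nevertheless, the best local rate is $n^{-2/5}$. The beta, Weibull and $F$ families are covered in the same way when their endpoint exponents exceed $3/2$.

These results are asymptotic, at a fixed density and along the local alternatives of Section 6. The constants in the selector were chosen to keep the proofs simple, and they depend on the unit of measurement. No claim is made about performance in small samples.

**8. Assumptions and proofs.** Let $\mathcal M$ be the class of finite signed measures all of whose absolute moments are finite. Integrable functions are identified with measures.

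ASSUMPTION 1. The kernel $w$ is a symmetric probability density, and $w,w',w'',w'''\in\mathcal M$.

ASSUMPTION 2. The density $f$ belongs to $H^2$.

ASSUMPTION 3. The density $f$ is continuous, and is $C^6$ outside a finite set $\{z_1,\dots,z_q\}$. The functions $f,\dots,f^{(6)}$ are bounded and integrable outside every neighborhood of this set. There are polynomials $p_j$ and exponents $a_j>3/2$ such that, for $x\ne z_j$ near $z_j$,

$$|(f-p_j)^{(i)}(x)|\le C|x-z_j|^{a_j-i},\qquad 0\le i\le6.$$

ASSUMPTION 4. Assumption 3 holds with $p_j=0$ and $a_j=a\in(3/2,7/3]$ for all $j$. Moreover, $f$ vanishes on one side of $z_1$, and $f(x)/|x-z_1|^a\to c_0>0$ as $x\to z_1$ from the other side.

Assumption 1 admits the Gaussian, biweight and triweight kernels, but not the Epanechnikov kernel. Assumption 2 makes $f$ bounded and continuous, and it follows from Assumption 3. Assumption 3 remains true when an exponent is lowered toward $3/2$, so we may suppose that all $a_j<4$.

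Assumptions 1 and 2 are in force from now on. Constants $C$ do not depend on $n,x,t$ or $\beta$. We write

$$\|g\|_f^2=\int g^2f,\qquad Qg=\int g\,dQ,\qquad I_n=[\theta_0n^{-1/5}/4,\ 4\theta_0n^{-1/5}].$$

Since $(w^\flat)''=2(w-\delta)/\mu$ and $(w^\sharp)'=-xw/\mu$, we have $k^{(i)}\in\mathcal M$ for $i\le6$. Also,

$$\beta\,\partial k_\beta/\partial\beta=k^\circ_\beta,\qquad\text{where } k^\circ=-(xk)'\ \text{ and }\ \int k^\circ=0.$$

Uniformity in $\beta$ will come from the following inequality. If $Y(\beta)$ is a continuously differentiable process on $[b_1,b_2]$ and $b$ lies in this interval, then

$$E\sup_{\beta}|Y(\beta)-Y(b)|\le E\int_{b_1}^{b_2}|Y'|\le\log(b_2/b_1)\sup_\beta\,[E\{\beta Y'(\beta)\}^2]^{1/2}. \tag{8.1}$$

LEMMA 1. (a) *Let $g_n$ be densities converging to $f$ in $H^2$. For large $n$, the MISE under $g_n$ has a minimizer. Any minimizer $b_n$ satisfies $n^{1/5}b_n\to\theta_0$, and satisfies (2.3) with $G$ computed from $g_n$.*

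(b) *If $b_n\in I_n$, $\Delta_n\to0$ and $n\mu^2b_n^5\{G(b_n)+\Delta_n\}=R+O(n^{-3/5})$, then*

$$b_n/\beta_{0n}-1=-\{1+o(1)\}\Delta_n/(5G_0)+O(n^{-3/5}).$$

*The same holds in probability for random $b_n$ and $\Delta_n$.*

PROOF. (a) Put $N_g(\beta)=\|g-w_\beta*g\|_2/\min(\beta^2,1)$. Since $w_\beta*g-g=(\mu\beta^2/2)\,w^\flat_\beta*g''$, we have $N_{g_n}\to N_f$ uniformly. The function $N_f$ is continuous and positive, with limits $\mu G_0^{1/2}/2$ at 0 and $\|f\|_2$ at infinity. The last term of (2.1) is uniformly $O(n^{-1})$. Hence, under $g_n$ and for some $c>0$,

$$n^{4/5}\mathrm{MISE}_n(n^{-1/5}\theta)\ge R/\theta+c\min(\theta^4,n^{4/5})-o(1).$$

The left side also converges locally uniformly to $R/\theta+\mu^2G_0\theta^4/4$, whose only minimizer is $\theta_0$. This proves existence and convergence.

Since $|W'(\lambda)|\le\mu|\lambda|$, the derivative of $\|w_\beta*g_n\|_2^2$ is at most $2\mu\beta\|g_n'\|_2^2$ in absolute value. Setting the derivative of (2.1) equal to zero and multiplying by $n\beta^2$ gives (2.3).

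(b) As $\beta\to0$, we have $G(\beta)\to G_0$ and $\beta G'(\beta)=\int f''(k^\circ_\beta*f'')\to0$. Divide the equation for $b_n$ by (2.3) and take logarithms. This gives

$$\{5+o(1)\}\log(b_n/\beta_{0n})=-\log\{1+\Delta_n/G(b_n)\}+O(n^{-3/5}),$$

and the assertion follows. □

For $\nu\in\mathcal M$, put $\|\nu\|_*=\int\kappa^{-1}\,d|\nu|$. This norm is submultiplicative under convolution. Let $\mathcal M_0$ consist of the $\nu\in\mathcal M$ that annihilate all polynomials of degree at most 5.

LEMMA 2. (a) *$\Omega_Q(x,t)$ is a seminorm in $Q$, and $\Omega_Q\le m_Q$. When $x$ is replaced by $y$, each of $\Omega_Q$ and $m_Q$ changes by a factor of at most $(1+|x-y|/t)^{10}$.*

(b) *If $\nu\in\mathcal M_0$, then $|t^{-1}\int F_Q(x-tu)\,d\nu(u)|\le\|\nu\|_*\,\Omega_Q(x,t)$.*

(c) *If $f=g+h$, with $h^{(5)}$ locally integrable, then*

$$\Omega(\cdot,t)\le\kappa_t*|g|+t^5(\kappa^{1/2})_t*|h^{(5)}|.$$

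PROOF. The seminorm property is clear. Taking the constant $p=F_Q(x)$ in (3.1) gives $\Omega_Q\le m_Q$, because $\kappa$ decreases in $|u|$. The rest of (a) follows from $\kappa(u)\le(1+|z|)^{10}\kappa(u+z)$. For (b), subtract $p(-u)$ from the integrand and minimize over $p$.

For (c), apply (a) to $g$. For $h$, take $p$ to be the Taylor polynomial of a primitive of $h$ at $x$. The remainder is at most $|tu|^5\int_{|y-x|\le t|u|}|h^{(5)}(y)|\,dy$. On the range of integration, $\kappa(u)|u|^5\le\kappa^{1/2}\{(x-y)/t\}$. □

Let $\tau_1=\{Lm/(nt)\}^{1/2}$, $\tau_2=L/(nt)$ and $\tau=\max(\tau_1,\tau_2)$. If $\tau_2>\tau_1$, then $\Omega\le m\le\tau_1$. Hence, in all cases,

$$\min(\Omega,\tau)=\min(\Omega,\tau_1). \tag{8.2}$$

LEMMA 3. *With probability tending to 1, for all $x$ and $t$,*

$$\Omega_{P_n-P}\le\tau/4,\qquad \Omega>\tau/4\ \text{ on }S_t,\qquad \Omega\le3\tau\ \text{ off }S_t.$$

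PROOF. Transform the observations to uniform variables. Apply Bernstein's inequality to the at most $(n+1)^2$ intervals whose endpoints are multiples of $1/n$. Any other interval can be approximated from inside and outside by these, with an error of at most $2/n$ in length. It follows that, with probability tending to 1, every interval $I$ satisfies

$$|P_n(I)-P(I)|\le C[\{P(I)n^{-1}\log n\}^{1/2}+n^{-1}\log n]. \tag{8.3}$$

If $I$ has endpoints $x$ and $x+tu$, then $\kappa(u)P(I)\le tm(x,t)$. Thus (8.3) gives $\Omega_{P_n-P}\le C(\log n)^{-1/2}\tau$, which proves the first assertion.

It also follows from (8.3) that $|P_n(I)-P(I)|\le P(I)/2+Cn^{-1}\log n$. Since $\kappa$ is a probability mixture of indicators of intervals, $|\hat m-m|\le m/2+C\tau_2/\log n$. Now $\tau^2=\tau_2\max(m,\tau_2)$ and $\hat\tau^2=\tau_2\max(\hat m,\tau_2)$, so $\tau/2\le\hat\tau\le2\tau$ for large $n$. The other assertions follow from $|\hat\Omega-\Omega|\le\tau/4$. □

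The next lemma gives two expansions of the error. The first is used for Theorems 1 and 2, and the second for Theorem 3.

LEMMA 4. *Put*

$$\varepsilon_n=\sum_{t\in\mathcal T}t^{-4}\int\Omega\min(\Omega,\tau)\,dx,\qquad \varepsilon_n'=\sum_{t\in\mathcal T}t^{-4}\int\tau\min(\Omega,\tau)\,dx.$$

*Then, uniformly in $\beta\in I_n$,*

$$\hat G(\beta)-G(\beta)=2(P_n-P)(K_T*\ell_\beta)+O_p(\varepsilon_n)+o_p(n^{-1/2}), \tag{8.4}$$

$$\hat G(\beta)-G(\beta)=2(P_n-P)\ell_\beta+O_p(\varepsilon_n')+o_p(n^{-1/2}). \tag{8.5}$$

PROOF. Hoeffding's decomposition gives

$$\hat G_T(\beta)-G_T(\beta)=2(P_n-P)(K_T*\ell_\beta)+U(\beta),$$

where $U$ is a degenerate $U$-statistic. Its second moment satisfies

$$EU(\beta)^2\le Cn^{-2}\|f\|_\infty\|(k_\beta*K_T)^{(4)}\|_2^2\le Cn^{-2}T^{-9}\le C/(nL).$$

The same bound holds for $\beta U'(\beta)$, with $k^\circ$ in place of $k$. By (8.1), $\sup_{I_n}|U|=o_p(n^{-1/2})$.

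Both $A_t[Q]$ and $B_{t,\beta}[Q]$ have the form in Lemma 2(b), with $\nu\in\mathcal M_0$. For $A_t$, the measure is $\nu=\delta-K_4$. For $B_{t,\beta}$, it is

$$\nu=-k_{\beta/t}*(K-K_2)^{(6)}\quad(t>t_0),\qquad \nu=-(k_{\beta/t})^{(6)}*(\delta-K_2)\quad(t=t_0).$$

The ratio $\beta/t$ is bounded above, and it is also bounded away from zero when $t=t_0$. Hence $\|\nu\|_*\le C$ in every case.

Write $A,B$ for these functions at $Q=P$, and $\dot A,\dot B$ for them at $Q=P_n-P$. On the event of Lemma 3,

$$|A|+|B|\le C\Omega,\qquad|\dot A|+|\dot B|\le C\tau.$$

By (4.2) and (4.3), scale $t$ contributes $t^{-4}e_t$ to the error, where

$$e_t=\int_{S_t}(A\dot B+\dot AB+\dot A\dot B)-\int_{S_t^c}AB.$$

We have $\tau<4\Omega$ on $S_t$ and $\Omega\le3\tau$ off $S_t$. Both integrands are therefore bounded in absolute value by $C\Omega\min(\Omega,\tau)$, which proves (8.4).

Alternatively,

$$e_t-\int(A\dot B+\dot AB)=\int_{S_t}\dot A\dot B-\int_{S_t^c}(AB+A\dot B+\dot AB),$$

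and both integrands on the right are bounded in absolute value by $C\tau\min(\Omega,\tau)$. By (4.1),

$$\sum_{t\in\mathcal T}t^{-4}\int(A\dot B+\dot AB)=2(P_n-P)(\ell_\beta-K_T*\ell_\beta).$$

This proves (8.5). □

PROOF OF THEOREM 1. Lemma 2(c) with $h=K_t*f$ gives

$$\|\Omega(\cdot,t)\|_2^2\le C\int\min(1,|t\lambda|^{10})|\phi(\lambda)|^2\,d\lambda.$$

The sum of $t^{-4}\min(1,|t\lambda|^{10})$ over all powers $t$ of 2 is at most $C\lambda^4$. Hence $\sum_tt^{-4}\|\Omega(\cdot,t)\|_2^2<\infty$. Since $T\to0$, it follows that $\varepsilon_n\to0$.

Next, $K_T*\ell_\beta=k_\beta*(K_T)''*f''$ has $L^2$ norm at most $CT^{-2}$, and the same is true with $k^\circ$ in place of $k$. By (8.1), the linear term in (8.4) is uniformly $O_p(T^{-2}n^{-1/2})=o_p(1)$. Thus $\sup_{I_n}|\hat G-G|=o_p(1)$. The same variance bounds at $\beta=0$ show that $\hat G_T(0)\to G_0$ in probability. Hence $[\tilde\beta/2,2\tilde\beta]\subset I_n$ with probability tending to 1.

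The function $\hat G$ is continuous, because $A_t[P_n]$ is bounded and $\beta\mapsto(k_\beta)^{(5)}$ is continuous in $L^1$. At $\tilde\beta/2$ and $2\tilde\beta$, the left side of (4.4) tends in probability to $R/32$ and $32R$. So a root exists with probability tending to 1. Now apply Lemma 1(b) with $\Delta_n=\hat G(\hat\beta)-G(\hat\beta)$. □

PROOF OF THEOREM 2. For $t\le T$, we have $\tau_1=\{L/(nt^9)\}^{1/2}t^4m^{1/2}$ and $L/(nt^9)\ge1$. By (8.2),

$$t^{-4}\int\Omega\min(\Omega,\tau)\le(L/n)^{1/2}t^{-1/2}\Gamma(t).$$

If $t=2^{-j}\le T$, then $L^{1/2}\le Cj$. Hence $n^{1/2}\varepsilon_n$ is at most a constant times a tail of the series (3.3), and $\varepsilon_n=o(n^{-1/2})$.

It remains to study the linear term in (8.4). Put $\gamma=t^{-8}\Omega\min(\Omega,t^4m^{1/2})$, so that $\Gamma(t)=\int\gamma\,dx$. Considering the two cases of the minimum shows that $t^{-8}\Omega^2m\le\gamma(m+\gamma)$. Averaging the bounds of Lemma 2(a) over $|y-x|\le t$ gives

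$$\sup_x\gamma\le C\Gamma(t)/t,\qquad\int\Omega^2f\le C\int\Omega^2m.$$

Since $m$ is bounded,

$$\|t^{-4}\Omega(\cdot,t)\|_f\le C\{\Gamma(t)^{1/2}+t^{-1/2}\Gamma(t)\}. \tag{8.6}$$

By (3.3), the right side is summable over $t=2^{-j}$, $j\ge1$.

Let $\psi_0=K^{(4)}*f$, and let $\psi_j=(K_t-K_{2t})^{(4)}*f$ for $t=2^{-j}$, $j\ge1$. If $T=2^{-J}$, then

$$K_T*\ell_\beta=\sum_{j=0}^Jk_\beta*\psi_j,\qquad \beta\frac\partial{\partial\beta}(K_T*\ell_\beta)=\sum_{j=0}^Jk^\circ_\beta*\psi_j.$$

Apply Lemma 2(b) to $(K-K_2)^{(5)}$ and to its convolutions with $k_{\beta/t}$ and $k^\circ_{\beta/t}$. For $j\ge1$ and $\beta\le t=2^{-j}$, this gives

$$|\psi_j|+|k_\beta*\psi_j|+|k^\circ_\beta*\psi_j|\le Ct^{-4}\Omega(\cdot,t).$$

By (8.6), the series $\ell=\sum_{j\ge0}\psi_j$ converges in $\|\cdot\|_f$. Its partial sums are $(K_t)^{(4)}*f$. They converge to $f^{(4)}$ as distributions, and their integrals against $f$ converge to $G_0$. As $f$ is continuous, convergence in $\|\cdot\|_f$ implies local $L^2$ convergence on $\{f>0\}$. Thus $\ell=f^{(4)}$ on this set, and $P\ell=G_0$.

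For fixed $j$, $k_\beta*\psi_j\to\psi_j$ and $k^\circ_\beta*\psi_j\to0$ uniformly as $\beta\to0$. Dominated convergence for the sums over $j$ now gives

$$\sup_{\beta\in I_n}\left\{\|K_T*\ell_\beta-\ell\|_f+\left\|\beta\frac\partial{\partial\beta}(K_T*\ell_\beta)\right\|_f\right\}\to0.$$

By (8.1) and (8.4), $\hat G(\beta)-G(\beta)=2(P_n-P)\ell+o_p(n^{-1/2})$ uniformly on $I_n$. Lemma 1(b) and the central limit theorem complete the proof. □

PROOF OF COROLLARY 1. For each $t$, there is a decomposition $f=g+h$ with

$$\|g\|_p+t^5\|h^{(5)}\|_p\le C\omega_5(f,t)_p$$

[DeVore and Lorentz (1993), Chapter 6, Theorem 2.4]. By Lemma 2(c), $\|\Omega(\cdot,t)\|_p\le Ct^s$. Since $m$ is bounded and $\min(y,z)\le y^{p-1}z^{2-p}$, we get $\Gamma(t)\le Ct^{-4p}\|\Omega(\cdot,t)\|_p^p\le Ct^{(s-4)p}$. The exponent exceeds $1/2$. □

LEMMA 5. *Under Assumption 3, put $\eta_j(x,t)=t^5(t+|x-z_j|)^{a_j-5}$. For small $t$,*

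$$\Omega\le C\sum_j\eta_j+t^5\eta_0, \tag{8.7}$$

*where $\eta_0(\cdot,t)\ge0$ is bounded in $L^1$ and $L^\infty$ uniformly in $t$. If $p_j=0$, then $m(x,t)\le C(t+|x-z_j|)^{a_j}$.*

*Under Assumption 4, put $r(x)=\min(1,\min_j|x-z_j|)$. For small $\beta$,*

$$|\ell_\beta^{(i)}|\le C(\beta+r)^{a-4-i}\quad(i=0,1,2),\qquad \|\beta\,\partial\ell_\beta/\partial\beta\|_f^2\le C\beta^{3a-7}. \tag{8.8}$$

PROOF. Let $g(x)=\sum_j(f-p_j)(x)\,\rho\{(x-z_j)/t\}$ and $h=f-g$. For small $t$, the function $h$ is $C^6$. For a fixed $e\in L^1\cap L^\infty$ and $i=4,5,6$,

$$|g(x)|\le C\sum_jt^{a_j}1\{|x-z_j|\le2t\},\qquad |h^{(i)}(x)|\le C\sum_j(t+|x-z_j|)^{a_j-i}+e(x).$$

For every real $b$, we also have

$$(t+|y-z_j|)^b\le(t+|x-z_j|)^b(1+|x-y|/t)^{|b|}. \tag{8.9}$$

Since $a_j>1$, the function $\kappa^{1/2}(u)(1+|u|)^{5-a_j}$ is integrable. Lemma 2(c) and (8.9) therefore give (8.7), with $\eta_0=(\kappa^{1/2})_t*e$. If $p_j=0$, then $f(y)\le C|y-z_j|^{a_j}$ on the whole line, and (8.9) gives the bound on $m$.

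Now take $t=\beta$ and write

$$\ell_\beta^{(i)}=(k_\beta)^{(4+i)}*g+k_\beta*h^{(4+i)}.$$

As $k^{(4+i)}\in\mathcal M$, the first term is bounded by $C\beta^{a-4-i}\sum_j\kappa\{(x-z_j)/\beta\}$. By (8.9), the second is bounded by $C+C\sum_j(\beta+|x-z_j|)^{a-4-i}$. This proves the first part of (8.8).

Finally, $(k^\circ)^{(5)}=-(xk)^{(6)}\in\mathcal M_0$. Lemma 2(b) gives $|\beta\,\partial\ell_\beta/\partial\beta|\le C\beta^{-4}\Omega(\cdot,\beta)$. By (8.7), the squared norm in (8.8) is at most $C\beta^2\int(\beta+|y|)^{3a-10}dy+C\beta^2\le C\beta^{3a-7}$. □

PROOF OF COROLLARY 2. We use $\Gamma(t)\le t^{-4}\int\Omega m^{1/2}$ and (8.7). Since $\int m=\int\kappa$, the Cauchy–Schwarz inequality shows that $\eta_0$ contributes $O(t)$.

If $p_j=0$, we may lower $a_j$ so that $7/3<a_j<8/3$. Then $\eta_j$ contributes at most

$$Ct\int(t+|y|)^{3a_j/2-5}\,dy\le Ct^{3a_j/2-3}.$$

If $p_j\ne0$, then $\eta_j$ contributes $O(t^{a_j-3})$, because $m$ is bounded. All these exponents exceed $1/2$. □

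PROOF OF THEOREM 3. We first find the order of $s_n$. Write $b=\beta_{0n}$. The mean $P\ell_b=G(b)$ is bounded. By (8.8),

$$\|\ell_b\|_f^2\le C+C\int_0^1(b+y)^{2a-8}y^a\,dy.$$

This is $O(b^{3a-7})$ if $a<7/3$, and $O(\log n)$ if $a=7/3$.

For a lower bound, we may translate and reflect so that $z_1=0$ and $f$ vanishes on the left of 0. By dominated convergence,

$$b^{4-a}\ell_b(bu)\to c_0\Psi(u),\qquad\Psi(u)=\int k^{(4)}(u-y)\,y_+^a\,dy.$$

Fatou's lemma gives

$$\liminf b^{7-3a}\|\ell_b\|_f^2\ge c_0^3\int_0^\infty\Psi(u)^2u^a\,du. \tag{8.10}$$

If $a=2$, then $\Psi=2k'$, which is not identically zero on $(0,\infty)$. If $a\ne2$, split $y_+^a$ into $\rho(y)y_+^a$ and $\{1-\rho(y)\}y_+^a$. The first part contributes a rapidly decreasing function to $\Psi$. Moving the four derivatives onto the second part and using dominated convergence gives

$$\Psi(u)\sim a(a-1)(a-2)(a-3)\,u^{a-4},\qquad u\to\infty.$$

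So the right side of (8.10) is always positive, and it is infinite for $a=7/3$. This proves the statements about $\sigma_n$. In all cases,

$$s_n\to\infty,\qquad b^{(3a-7)/2}\le Cs_n. \tag{8.11}$$

We next bound $\varepsilon_n'$. By (8.2) and (8.7),

$$\tau\min(\Omega,\tau)\le\tau_2\Omega+t^5\tau_1\eta_0+C\sum_j\tau_1^{11/10}\eta_j^{9/10}.$$

We have $\int\Omega\le Ct^{a+1}$ and $\int\eta_0m^{1/2}\le C$. After the bound on $m$ is inserted, the $j$th term of the sum contains $t+|x-z_j|$ to the power $(29a-90)/20$, which is less than $-1$. Integration gives

$$t^{-4}\int\tau\min(\Omega,\tau)\le C\left[\frac{Lt^{a-4}}n+\left(\frac{Lt}n\right)^{1/2}+\left(\frac Ln\right)^{1/2}t^{(3a-7)/2}\left(\frac L{nt^{a+1}}\right)^{1/20}\right].$$

There are $O(\log n)$ scales, all between $t_0$ and $T$. At each of them $nt^{a+1}\ge n^{1/3}/C$. Using (8.11) and $a>3/2$, we obtain

$$\varepsilon_n'\le CL^2\{n^{-(a+1)/5}+n^{-1/2}T^{1/2}+n^{-1/2-1/60}s_n\}=o(n^{-1/2}s_n).$$

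Finally, let $Y(\beta)=(P_n-P)\ell_\beta$. By (8.1), (8.8) and (8.11), for $0<\epsilon<1$,

$$E\sup_{|\log(\beta/b)|\le\epsilon}|Y(\beta)-Y(b)|\le C\epsilon\,n^{-1/2}s_n.$$

Together with Theorem 1 and (8.5), this shows that

$$\hat G(\hat\beta)-G(\hat\beta)=2Y(b)+o_p(n^{-1/2}s_n).$$

Put $\xi_n=\{\ell_b-G(b)\}/s_n$. Lemma 1(b) gives

$$n^{1/2}\sigma_n^{-1}(\hat\beta/\beta_{0n}-1)=-n^{-1/2}\sum_{i=1}^n\xi_n(X_i)+o_p(1). \tag{8.12}$$

By (8.8) and (8.11), $\sup|\xi_n|\le Cb^{-(a+1)/2}=O(n^{1/3})$. Lindeberg's condition therefore holds. □

PROOF OF THEOREM 4. In (i) and (ii), take $\xi_n=\xi\in\Xi$ and $r_n=1$. In (iii), take $r_n=\sigma_n$. In every case,

$$\sup|\xi_n|=o(n^{1/2}),\qquad\|(f\xi_n)''\|_2^2=o(n^{1/2}). \tag{8.13}$$

Only the second bound in case (iii) still needs proof. Again write $b=\beta_{0n}$. By (8.8), $|(f\ell_b)''|\le Cr^{a-2}(b+r)^{a-4}$ where $r<1$, and $|(f\ell_b)''|\le C(f+|f'|+|f''|)$ elsewhere. Thus $\|(f\ell_b)''\|_2^2\le Cb^{4a-11}$. By (8.11), $\|(f\xi_n)''\|_2^2\le Cb^{a-4}=o(n^{1/2})$.

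We now find how the target moves. Let $u_n\to u$. By (8.13), $f_{n,u_n}\to f$ in $H^2$. Replacing $f$ by $f_{n,u_n}$ changes $G(\beta)$ by

$$2u_nn^{-1/2}P(\ell_\beta\xi_n)+o(n^{-1/2}),$$

uniformly in $\beta$. By Lemma 1(a), $\beta_{0n}(u_n)/\beta_{0n}\to1$. Take $\beta=\beta_{0n}(u_n)$. In (i) and (ii),

$$P(\ell_\beta\xi)=\int(k_\beta*f'')(f\xi)''\to\int f''(f\xi)''.$$

In (iii), (8.8) and (8.11) give $\|\ell_\beta-\ell_b\|_f=o(s_n)$, so $P(\ell_\beta\xi_n)=s_n\{1+o(1)\}$. Lemma 1 now yields

$$n^{1/2}r_n^{-1}\{\beta_{0n}(u_n)/\beta_{0n}-1\}\to-\alpha u,$$

where $\alpha=\alpha(\xi)=2(5G_0)^{-1}\int f''(f\xi)''$ in (i) and (ii), and $\alpha=1$ in (iii).

Put $Y_n=n^{1/2}r_n^{-1}(\check\beta/\beta_{0n}-1)$. The argument of $l$ in $\mathcal R$ equals $\{1+o(1)\}\{Y_n+\alpha u+o(1)\}$, where the $o(1)$ terms are nonrandom and uniform in $|u|\le c$. Since $l$ is continuous and has a limit at infinity, this argument may be replaced by $Y_n+\alpha u$.

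By (8.13), the log likelihood ratio of $f_{n,u_n}$ to $f$ is

$$un^{-1/2}\sum_{i=1}^n\xi_n(X_i)-u^2/2+o_p(1),$$

and the normalized sum is asymptotically standard normal. For such a family, the Hájek–Le Cam theorem states that any statistics $Y_n$ satisfy

$$\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|u|\le c}E_u\,l(Y_n+\alpha u)\ge El(\alpha Z)$$

[van der Vaart and Wellner (1996), Theorem 3.11.5]. This is the inequality in (iii).

In (i), $f^{(4)}=\ell$ is locally square integrable on $\{f>0\}$, so $\int f''(f\zeta)''=P(\ell\zeta)$. Since $P\ell=G_0$, we get $\alpha(\xi)=2(5G_0)^{-1}P(\ell\xi)$. The functions $\zeta$ are dense for $\|\cdot\|_f$. Hence $\sup_\Xi|\alpha(\xi)|=\sigma$, which gives the inequality in (i).

For the equalities, take $\check\beta=\hat\beta$. By Theorem 2 or (8.12), $Y_n$ and $n^{-1/2}\sum\xi_n(X_i)$ are jointly asymptotically normal under $f$, with covariance $-\alpha$. By Le Cam's third lemma, $Y_n+\alpha u_n$ has the same limit law under $f_{n,u_n}$ as $Y_n$ has under $f$. This holds for every convergent sequence $u_n$, so the expected loss converges uniformly in $|u|\le c$. Equality in (i) and (iii) follows.

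For (ii), suppose that $\sup_\Xi|\alpha(\xi)|<\infty$. Then $|\int f''(f\zeta)''|\le C\|\zeta\|_f$ for all $\zeta\in H^2$ with compact support in $\{f>0\}$. By the Riesz representation theorem, this functional equals $P(\ell\zeta)$ for some $\ell$ with $\|\ell\|_f<\infty$. Taking $\zeta=\varphi/f$, for test functions $\varphi$ on $\{f>0\}$, shows that $f^{(4)}=\ell$ there. This contradicts the hypothesis of (ii). Hence $\alpha(\xi)$ is unbounded, and $\sup_\Xi El\{\alpha(\xi)Z\}=\sup l$. □
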